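# Limits of Sobolev Transport: The Exact $L_1$-Distortion of the $p$-Wasserstein Distance on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tree, the 1-Wasserstein distance is a weighted $\ell_1$ distance between feature vectors. Sobolev transport and its sliced variant extend this formula to averages of weighted $\ell_q$ distances. We determine how well formulas of this shape, with $q\le2$ and arbitrary nonlinear features, can approximate the $p$-Wasserstein distance on trees. For empirical measures with $N$ atoms, the best worst-case factor is *exactly* $N^{1-1/p}$, and Sobolev transport of order 1 attains it. For general measures on $n$-node trees and $1<p<\infty$, the factor is $\Omega(\sqrt{\log\log n})$. The method also gives a nonlinear version of a theorem of Kalton: for $1<p<2$, the $\ell_p$-powers of a geodesic space embed into $L_1$ with bounded distortion if and only if the space embeds into $L_p$. In this range our $N$-atom examples are uniformly equivalent to negative definite metrics, so they also give a short new counterexample to the Goemans–Linial conjecture.

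## 1 INTRODUCTION

Optimal transport has two widely used closed forms. On a line, the $p$-Wasserstein distance $\mathcal W_p$ is the $L_p$ distance between quantile functions. On a tree, $\mathcal W_1$ is a weighted $\ell_1$ distance between subtree masses (Evans and Matsen, 2012; Le et al., 2019). In both cases each measure is mapped once to a feature vector, and a comparison costs one norm evaluation.

Le et al. (2022) raise the question of whether the tree formula has a counterpart for $\mathcal W_p$ with $p>1$. They introduce the Sobolev transport $\mathcal S_p$, a weighted $\ell_p$ distance between subtree masses, and a sliced variant that averages over roots. They prove negative definiteness for $p\le2$ and leave the relation to $\mathcal W_p$ open.

The line shows that good features for $\mathcal W_p$ can be nonlinear in the measure. A single $L_q$ norm with $1<q<\infty$ cannot serve all trees, even for Dirac masses (Bourgain, 1986). Slicing escapes this obstruction, since a tree metric is a sum of one-dimensional distances. One may therefore hope that nonlinear features and slicing together approximate $\mathcal W_p$ within a constant factor. We show that, with exponents $q\le2$, they give no worst-case improvement over $\mathcal S_1$.

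**Related Work.** Known obstructions to embedding Wasserstein spaces into $L_1$ use higher-dimensional ground spaces, such as the plane for $p=1$ (Naor and Schechtman, 2007) and $\mathbb R^3$ for $p>1$ (Andoni et al., 2018). On the positive side, $\mathcal W_p^p$ over an ultrametric is an $\ell_1$ distance (Kloeckner, 2015), and moment-bounded measures on $\mathbb R^d$ admit bi-Hölder embeddings (Letrouit and Mérigot, 2026). For trees and $1<p\le2$, we know of no earlier unbounded lower bound on the $L_1$-distortion.

The closest results concern products. Kalton (1985) proved that, for $1\le p<2$, a Banach space $X$ embeds linearly into $L_p$ if and only if $\ell_p(X)$ embeds linearly into $L_0$. Naor and Schechtman (2016), building on a linear inequality of Kwapień and Schütt, showed that the $N$-fold $\ell_p$-power of the Hamming cube $\{0,1\}^N$ has $L_1$-distortion of order $N^{1-1/p}$. We replace cubes by trees and obtain the exact constant. Their inequality holds for all negative definite metrics, so by Proposition 4.4 it cannot give an unbounded lower bound for powers of trees when $p<2$.

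Our proof uses two known ideas. One is to work near a pair of points that almost attains a Lipschitz constant (see Bates et al., 1999). The other is that cuts are monotone along geodesics of $L_1$ (Cheeger and Kleiner, 2010; Lee and Raghavendra, 2010). We combine them with an averaging step, which yields a weak-type estimate resembling the one in Nikishin's (1970) linear factorization theorem.

**Contributions.** We prove a linearization lemma for $\ell_1$-metrics and use it to show that:

- the worst-case $L_1$-distortion of $\mathcal W_p$ for $N$-atom measures on trees equals $N^{1-1/p}$, for all $N\ge1$ and $1\le p\le\infty$;
- for $1<p<\infty$, the distortion for general measures on $n$-node trees is $\Omega(\sqrt{\log\log n})$;
- for $1<p<2$, the $L_p$-distortion of any geodesic space equals, up to a constant, the supremum of the $L_1$-distortions of its $\ell_p$-powers.

Section 2 fixes the setting, Section 3 gives the exact bound, and Section 4 gives the further results. Complete proofs are in the supplementary (Section A), and the published facts (R1)–(R6) that they use are stated in Section B.

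## 2 PRELIMINARIES

Let $\mathbb G=(V,E)$ be a finite connected graph with positive edge lengths $w_e$ and a root. As in Le et al. (2022), $\mathbb G$ includes the interior points of its edges and carries the shortest-path metric $d$. Let $\mathcal P(\mathbb G)$ be its set of Borel probability measures. Let $\mathcal P_N(V)$ consist of the measures $\frac1N\sum_{i=1}^N\delta_{x_i}$ with $x_i\in V$. The distance $\mathcal W_p(\mu,\nu)$ is the least value of $\|d\|_{L_p(\pi)}$ over couplings $\pi$ of $\mu$ and $\nu$. We write $p'$ for the conjugate exponent of $p$.

On a tree, let $\gamma_e$ be the subtree below the edge $e$. For measures on $V$, the Sobolev transport with respect to the length measure is
$$\mathcal S_q(\mu,\nu)=\Big(\sum_{e\in E}w_e\,|\mu(\gamma_e)-\nu(\gamma_e)|^q\Big)^{1/q},$$
and $\mathcal S_1=\mathcal W_1$.

**Definition 2.1 (Sobolev-type formula).** A Sobolev-type formula is a finite sum
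$$\rho(\mu,\nu)=\sum_z\eta_z\,\|\Phi_z(\mu)-\Phi_z(\nu)\|_{L_{q_z}},\qquad \eta_z\ge0,\quad 1\le q_z\le2,$$
where the feature maps $\Phi_z$ are arbitrary.

This covers sliced Sobolev transport of order $q\le2$, the range in which Le et al. construct kernels. It also covers distances between quantile functions of one-dimensional projections, and learned feature maps.

Call a pseudometric an *$\ell_1$-metric* if its restriction to every finite set embeds isometrically into $L_1$. By (R2), on a finite set of measures the Sobolev-type formulas are exactly the $\ell_1$-metrics.

For a metric space $(X,d)$, let $c_q(X)$ be the infimum of all $D$ such that every finite subset has a map $F$ into $L_q$ with
$$d(x,x')\le\|F(x)-F(x')\|_q\le D\,d(x,x').$$
Let $\ell_p^N(X)$ be $X^N$ with the metric $d_p(x,x')=\|(d(x_i,x_i'))_i\|_p$. Let $B_h$ be the node set of the complete binary tree of depth $h$ with unit edges.

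The *bouquet* $\mathbb G^{(m)}$ consists of $m$ disjoint copies of $\mathbb G$ and a hub $*$, joined to the root of each copy by an edge of length $\operatorname{diam}\mathbb G$. A bouquet of a tree is a tree.

**Lemma 2.2 (Product structure).** Let $\alpha_i\ge0$ with $\alpha_*=1-\sum_i\alpha_i\ge0$. Let $\mu_i,\nu_i$ be probability measures on the $i$-th copy in $\mathbb G^{(m)}$. Then
$$\mathcal W_p\Big(\alpha_*\delta_*+\sum_i\alpha_i\mu_i,\ \alpha_*\delta_*+\sum_i\alpha_i\nu_i\Big)=\Big(\sum_i\alpha_i\mathcal W_p(\mu_i,\nu_i)^p\Big)^{1/p}.$$
For $p=\infty$, the right side is read as $\max_{\alpha_i>0}\mathcal W_\infty(\mu_i,\nu_i)$.

## 3 EXACT DISTORTION ON TREES

Our main tool concerns parallel paths indexed by a set $X$. If one of them is almost geodesic and none is faster, then the distances between the paths are represented by a random function with controlled tails.

**Lemma 3.1 (Linearization).** Let $X$ be a finite set, $o\in X$, $a>0$ and $R\ge0$. Let $K\ge2$ be an integer and $M=K^2$. Suppose an $\ell_1$-metric $\rho$ on $\{0,\dots,M\}\times X$ satisfies, for all admissible $y,x$,

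- (a) $\rho((y,x),(y+1,x))\le a$,
- (b) $\rho((0,o),(M,o))\ge a(M-1)$,
- (c) $\rho((y,x),(y,o))\le R$.

Put $\varepsilon=2(a+R)/K$. Then there is a random function $f:X\to\mathbb R$ on a finite probability space such that, for all $x,x'\in X$ and integers $1\le t\le K$,
$$\mathbb E|f(x)-f(x')|\ge\min_y\rho((y,x),(y,x'))-\varepsilon,\tag{3.1}$$
$$\mathbb E\big(|f(x)-f(x')|-2at\big)_+\le\max_{|y-y'|=t}\rho((y,x),(y',x'))-at+t^2\varepsilon.\tag{3.2}$$

**Theorem 3.2 (Exact distortion).** Let $1\le p\le\infty$ and $N\ge1$.

1. On every tree, $\mathcal S_1\le\mathcal W_p\le N^{1-1/p}\mathcal S_1$ on $\mathcal P_N(V)$.
2. With suprema over the node sets $V$ of all finite trees,
$$\sup_V\,c_1\big(\mathcal P_N(V),\mathcal W_p\big)=\sup_V\,c_1\big(\ell_p^N(V)\big)=N^{1-1/p}.$$

Thus for every $D<N^{1-1/p}$ there is a tree on which no Sobolev-type formula approximates $\mathcal W_p$ on $\mathcal P_N(V)$ within a factor $D$.

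**Sketch of Proof of Theorem 3.2.** Take an $\ell_1$-metric $\rho\ge d_p$ on the $N$-th power of a tree that branches at every scale. Let $L_i$ be the largest $\rho$-speed obtainable by moving the first $i$ coordinates at speed at most 1. Choose a motion that almost attains $L_i$, and let coordinate $i+1$ range over a small copy of $B_h$.

Lemma 3.1 gives a random function on $B_h$ that almost preserves or expands distances in expectation. Its increment on each edge splits into a part bounded by $2L_i$ and a part of expected size at most about $L_{i+1}-L_i$. The bounded part defines a Lipschitz map into Hilbert space, which must nearly collapse some pair by Bourgain's theorem. Hence $L_{i+1}-L_i\ge1$, and $L_N\ge N$. But moving all coordinates has $d_p$-speed at most $N^{1/p}$.

**Remark 3.3 (Nonlinear features).** For features linear in the measure, a single edge already forces the factor $N^{1-1/p}$. On a path, quantile features remove this loss entirely when $p\le2$. Theorem 3.2 says that on general trees no choice of features removes any of it.

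## 4 FURTHER LIMITS OF SOBOLEV-TYPE FORMULAS

This section gives a bound in terms of the size of the tree, extends the argument to all geodesic spaces, and separates closed forms from negative definiteness.

### 4.1 Dependence on the Number of Nodes

**Theorem 4.1 (Growth rate).** For $1<p<\infty$ there is $c(p)>0$ such that, for all large $n$, some tree $\mathbb G$ with at most $n$ nodes satisfies
$$c_1\big(\mathcal P(\mathbb G),\mathcal W_p\big)\ge c(p)\sqrt{\log\log n}.$$

For $p=1$ the left side equals 1. The proof uses finitely supported measures whose atoms may have unequal masses and lie inside edges.

### 4.2 Geodesic Spaces and the Power of Slicing

**Theorem 4.2 (Nonlinear Kalton theorem).** For $1<p<2$ there is $C_p<\infty$ such that every geodesic metric space $X$ satisfies
$$\sup_Nc_1\big(\ell_p^N(X)\big)\le c_p(X)\le C_p\,\sup_Nc_1\big(\ell_p^N(X)\big).$$

**Corollary 4.3 (One slice suffices).** For $1<p<2$ and every graph $\mathbb G$,
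$$c_p\big(\mathcal P(\mathbb G),\mathcal W_p\big)\le C_p\,\sup_m c_1\big(\mathcal P(\mathbb G^{(m)}),\mathcal W_p\big).$$

So on any class of graphs closed under bouquets, slicing and mixing exponents in $[1,2]$ improve on a single $L_p$ feature map by at most a constant factor in the worst case.

### 4.3 Negative Definiteness

**Proposition 4.4 (The examples are of negative type).** For $1<p<2$ there is $C_p'<\infty$ with the following property. For every tree $\mathbb G$ and every $N$, there is a negative definite metric $\tilde d$ on $\mathbb G^N$ with $d_p\le\tilde d\le C_p'\,d_p$.

By Lemma 2.2, on the measures used for Theorem 3.2, $\mathcal W_p$ therefore has a constant-factor substitute that generates positive definite kernels $e^{-t\tilde d}$.

Together with Theorem 3.2, this also gives finite negative definite metrics with arbitrarily large $L_1$-distortion, contrary to the Goemans–Linial conjecture. The first counterexample is due to Khot and Vishnoi (2015). Another comes from the Heisenberg group (Lee and Naor, 2006; Cheeger and Kleiner, 2010; Naor and Young, 2018). We do not improve their bounds in terms of the number of points.

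## 5 CONCLUSION

For $N$-atom measures on trees, $\mathcal S_1$ is an optimal Sobolev-type approximation of every $\mathcal W_p$ at once. The result concerns feature-map formulas, and does not bound the running time of algorithms that examine both measures together. We have not treated sums of $L_q$ distances with $q>2$, and we do not claim that the rate in Theorem 4.1 is optimal.

---

# Supplementary Material

## A PROOFS

### A.1 Proofs for Section 2

**For Lemma 2.2.** Coupling within each copy gives the inequality $\le$.

Conversely, take any coupling. The mass leaving copy $i$ equals the mass entering it, and all mass that leaves travels at least $\operatorname{diam}\mathbb G$. Redirect the leaving mass to the destinations of the entering mass, and let the mass at the hub stay there. No mass travels farther than before, and the new coupling acts within the copies. This gives $\ge$. ∎

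### A.2 Proofs and Results for Section 3

**For Lemma 3.1.** By (R1) there are finitely many weights $w_\omega>0$ and $\{0,1\}$-valued functions $u_\omega$ such that
$$\rho((y,x),(y',x'))=\|u(y,x)-u(y',x')\|,$$
where $u=(u_\omega)_\omega$ and $\|v\|=\sum_\omega w_\omega|v_\omega|$. Replacing $u_\omega$ by $1-u_\omega$ where necessary, assume $u_\omega(M,o)\ge u_\omega(0,o)$ for all $\omega$.

Put $y_k=kK$. For $0\le k<K$ define
$$F_k(x)=\frac1K\sum_{y=y_k}^{y_{k+1}-1}u(y,x),\qquad g_k=\frac{u(y_{k+1},o)-u(y_k,o)}K.$$
Regard $F(x)$ and $g$ as functions of the pair $(\omega,k)$. Give this pair the weight $w_\omega/K$, and write $\|\cdot\|_1$ for the resulting norm. By (a), (b) and the triangle inequality,
$$a(1-1/M)\le\|g\|_1\le a.\tag{A.1}$$

*Step 1: averaging causes little cancellation.* Let
$$b(x)=\sum_\omega w_\omega\,\#\{y:u_\omega(y,x)>u_\omega(y+1,x)\}.$$
For a binary sequence, twice the number of descents equals the total variation minus the net increase. So (a), (b) and (c) give
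$$\begin{aligned}2b(x)&=\sum_{y<M}\|u(y+1,x)-u(y,x)\|-\sum_\omega w_\omega\big(u_\omega(M,x)-u_\omega(0,x)\big)\\&\le aM-\big(a(M-1)-2R\big)=a+2R.\end{aligned}$$

Fix $x,x'$. Call $(\omega,k)$ *good* if $u_\omega(\cdot,x)$ and $u_\omega(\cdot,x')$ are both nondecreasing on $\{y_k,\dots,y_{k+1}-1\}$. The other pairs have total weight at most $(b(x)+b(x'))/K\le\varepsilon$.

Of two nondecreasing binary sequences, one dominates the other. Hence on a good pair
$$|F(x)-F(x')|(\omega,k)=\frac1K\sum_{y=y_k}^{y_{k+1}-1}|u_\omega(y,x)-u_\omega(y,x')|.$$
The right side is at most 1 on every pair. Summing with the weights gives
$$\|F(x)-F(x')\|_1\ge\frac1M\sum_{y<M}\rho((y,x),(y,x'))-\varepsilon.\tag{A.2}$$

*Step 2: shifts.* Let $\rho_t$ be the maximum in (3.2). Rearranging the sums gives
$$\begin{aligned}K\big(F_k(x)-F_k(x')+tg_k\big)={}&\sum_{y=y_k}^{y_{k+1}-t-1}\big(u(y+t,x)-u(y,x')\big)\\&+\sum_{s=0}^{t-1}\big(u(y_k+s,x)-u(y_k,o)\big)\\&+\sum_{s=1}^{t}\big(u(y_{k+1},o)-u(y_{k+1}-s,x')\big).\end{aligned}$$
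Each term of the first sum has norm at most $\rho_t$. In the other two sums, the term with index $s$ has norm at most $R+as$. The same estimate holds with $x$ and $x'$ exchanged, so for both signs
$$\|F(x)-F(x')\pm tg\|_1\le\rho_t+(2tR+at^2)/K.$$
For real $v,z$ we have $\frac12(|v+z|+|v-z|)=|z|+(|v|-|z|)_+$. Averaging over the two signs and using (A.1) yields
$$\big\|(|F(x)-F(x')|-t|g|)_+\big\|_1\le\rho_t-at+\frac{at}M+\frac{2tR+at^2}K\le\rho_t-at+t^2\varepsilon.\tag{A.3}$$

*Step 3: change of density.* By (A.1) there is a function $H>|g|$ with $\|H\|_1=2a$. Choose $(\omega,k)$ with probability $w_\omega H(\omega,k)/(2aK)$, and set $f(x)=2aF(x)/H$. For every $t\ge0$,
$$\mathbb E\big(|f(x)-f(x')|-2at\big)_+=\big\|(|F(x)-F(x')|-tH)_+\big\|_1.$$
The case $t=0$ and (A.2) give (3.1). Since $H>|g|$, (A.3) gives (3.2). ∎

**Lemma A.1 (Clipping).** Let $f$ be a random function on $B_h$ with $\mathbb E|f(v)-f(v')|\ge\beta\,d(v,v')$ for all $v,v'$. For an edge $e=vv'$ put $Z_e=|f(v)-f(v')|$. Suppose $\tau>0$ and $\mathbb E(Z_e-\tau)_+\le\gamma$ for all edges. Then for $q\ge1$,
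$$(\beta-\gamma)\,c_q(B_h)\le\max_e\|\min(Z_e,\tau)\|_q.$$

*Proof.* We may assume $\beta>\gamma$. Let $\tilde f$ vanish at the root, and let its parent-to-child increments be those of $f$ truncated to $[-\tau,\tau]$. Summing the truncation errors along the path from $v$ to $v'$ gives
$$\|\tilde f(v)-\tilde f(v')\|_q\ge\mathbb E|\tilde f(v)-\tilde f(v')|\ge(\beta-\gamma)\,d(v,v').$$
The Lipschitz constant of $\tilde f:B_h\to L_q$ is $\max_e\|\min(Z_e,\tau)\|_q$. ∎

**For Theorem 3.2.** *Upper bound.* Hölder's inequality gives $\mathcal W_1\le\mathcal W_p$. Between measures in $\mathcal P_N(V)$, some optimal coupling for $\mathcal W_1$ is a matching of atoms, by Birkhoff's theorem. If its distances are $r_1,\dots,r_N$, then
$$\mathcal W_p\le N^{-1/p}\|r\|_p\le N^{-1/p}\|r\|_1=N^{1-1/p}\mathcal W_1.$$
This proves part 1. By Lemma 2.2 with $\alpha_i=1/N$, a rescaled copy of $\ell_p^N(V)$ lies among the $N$-atom measures on the nodes of $\mathbb G^{(N)}$. It therefore remains to prove $\sup_Vc_1(\ell_p^N(V))\ge N^{1-1/p}$.

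*A tree that branches at every scale.* Let $\mathbb T$ be the set of right-continuous functions $x:[0,\ell_x)\to\{0,1\}$ with finitely many jumps, where $0\le\ell_x<\infty$. Put $d(x,x')=\ell_x+\ell_{x'}-2\ell$, where $\ell$ is the length of the longest common initial segment.

The initial segments of finitely many elements form a finite metric tree. So $\mathbb T$ is geodesic, and each finite subset is isometric to a set of nodes of a finite tree. Appending to $x$ up to $h$ constant pieces of length $s$ produces a copy of $B_h$, scaled by $s$ and rooted at $x$.

It suffices to show that $D=c_1(\ell_p^N(\mathbb T))$, which is finite by the upper bound, is at least $N^{1-1/p}$. By (R1) there is an $\ell_1$-metric $\rho$ on $\mathbb T^N$ with $d_p\le\rho\le Dd_p$. Define
$$L_i=\sup\Big\{\frac{\rho(x,x')}{d_\infty(x,x')}:\ x\ne x',\ x_j=x'_j\text{ for all }j>i\Big\}.$$
Then $1\le L_1\le\dots\le L_N\le DN^{1/p}$. We claim that $L_{i+1}\ge L_i+1$ for $i<N$. This gives $N\le DN^{1/p}$, as required.

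*Proof of the claim.* Fix $h$ and $K$, and put $M=K^2$. Choose a pair $x,x'$ in the definition of $L_i$ with ratio at least $(1-1/M)L_i$. Set $s=d_\infty(x,x')/M$.

For $(y,v)\in\{0,\dots,M\}\times B_h$, define a point of $\mathbb T^N$ as follows.

- Coordinate $j\le i$ lies a fraction $y/M$ of the way from $x_j$ to $x_j'$.
- Coordinate $i+1$ is the node $v$ of the copy of $B_h$ scaled by $s$ and rooted at $x_{i+1}$.
- The other coordinates are those of $x$.

The pullback of $\rho/s$ satisfies the hypotheses of Lemma 3.1 with $o$ the root, $a=L_i$ and $R=hL_N$. Let $f$ be the resulting random function.

Since $\rho\ge d_p$, (3.1) gives $\mathbb E|f(v)-f(v')|\ge(1-\varepsilon)d(v,v')$. If $e=vv'$ is an edge and $|y-y'|=1$, then the points indexed by $(y,v)$ and $(y',v')$ agree beyond coordinate $i+1$ and are at $d_\infty$-distance $s$. So (3.2) with $t=1$ gives
$$\mathbb E(Z_e-2L_i)_+\le L_{i+1}-L_i+\varepsilon.$$
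Lemma A.1 with $q=2$ and $\tau=2L_i$ now yields
$$(1-2\varepsilon-L_{i+1}+L_i)\,c_2(B_h)\le2L_i.$$
Let $K\to\infty$, so that $\varepsilon\to0$. Then let $h\to\infty$, so that $c_2(B_h)\to\infty$ by (R3). The claim follows. ∎

### A.3 Proofs and Results for Section 4

We use two elementary facts. First, concavity gives
$$(t^p+r^p)^{1/p}-t\le r^pt^{1-p}\qquad(t>0,\ r\ge0).\tag{A.4}$$
Second, suppose the endpoints of a $d$-geodesic satisfy $\rho>\beta d$ for a pseudometric $\rho$. If we cut the geodesic into equal pieces, then by the triangle inequality the endpoints of some piece satisfy the same inequality. We call this *subdivision*.

**Lemma A.2 (Weak type).** Let $Z\ge0$, and suppose $\mathbb E(Z-2t)_+\le2At^{1-p}$ for $t=1,\dots,T$. Then $\mathbb P(Z>u)\le8^pAu^{-p}$ for $4\le u\le4T$.

*Proof.* Take $t=\lfloor u/4\rfloor\ge u/8$. Then $u-2t\ge u/2$, so Markov's inequality bounds the probability by $(2/u)\cdot2A(u/8)^{1-p}\le8^pAu^{-p}$. ∎

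**For Theorem 4.1.** Let $\mathbb B_h$ be $B_h$ together with its edges. Put $K=2^h$, $M=4^h$ and $m=8^h$. The tree $\mathbb G=\mathbb B_h^{(m)}$ has at most $2\cdot16^h$ nodes. It suffices to show that, for large $h$, $D=c_1(\mathcal P(\mathbb G),\mathcal W_p)$ is at least a constant depending on $p$ times $\sqrt{\log h}$. We may assume $D\le h$. Take an $\ell_1$-metric with $\mathcal W_p\le\rho\le D\mathcal W_p$.

*Choosing a path.* Let $i\le m$, let $\alpha\in[0,1)^i$ with $\sum_j\alpha_j<1$, and let $x\in\mathbb B_h^i$. Let $\mu_{\alpha,x}$ put mass $\alpha_j$ at the point $x_j$ of copy $j$, and the remaining mass at the hub. Let $L_i$ be the supremum of $\rho/\mathcal W_p$ over all such $\alpha$ and all pairs $\mu_{\alpha,x}\ne\mu_{\alpha,x'}$.

We have $1\le L_1\le\dots\le L_m\le h$ and $(1-1/M)^{-(m-1)}>h$. So some $i<m$ satisfies $L_i>(1-1/M)L_{i+1}$. Divide $\rho$ by $L_{i+1}$. Now $L_{i+1}=1$ and $\mathcal W_p/D\le\rho\le h\mathcal W_p$.

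Choose a pair in the definition of $L_i$ with ratio greater than $1-1/M$. By Lemma 2.2, moving its atoms at constant speeds traces a $\mathcal W_p$-geodesic. By subdivision, we may assume that its length is $Ms$ with $s^p<1-\sum_j\alpha_j$. Let $\mu_0,\dots,\mu_M$ be equally spaced along it.

*Adding a light atom.* Let $X=B_h\cup\{o\}$, where $o$ is a new symbol. Map $(y,o)$ to $\mu_y$. For $v\in B_h$, map $(y,v)$ to the measure obtained from $\mu_y$ by moving mass $s^p$ from the hub to the node $v$ of copy $i+1$. For $v,v'\in B_h$, Lemma 2.2 shows that the images of $(y,v)$ and $(y',v')$ are at $\mathcal W_p$-distance
$$s\big(|y-y'|^p+d(v,v')^p\big)^{1/p}.$$
Their $\rho$-distance is at most this value, because $L_{i+1}=1$.

Every node is within $3h$ of the hub. So the pullback of $\rho/s$ satisfies the hypotheses of Lemma 3.1 with $a=1$ and $R=3h^2$, and $\varepsilon=2(1+3h^2)2^{-h}$.

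Put $T=\lceil(8h)^{1/(p-1)}\rceil$. For large $h$ we have $T\le K$ and $\varepsilon\le T^{-1-p}\le1/(8h)$. By (3.1), (3.2) and (A.4), on $B_h$,
$$\mathbb E|f(v)-f(v')|\ge(1/D-\varepsilon)\,d(v,v'),\qquad\mathbb E(Z_e-2t)_+\le2t^{1-p}\quad(t=1,\dots,T).$$

Apply Lemma A.1 with $\tau=2T$ and $q=\min\{2,(1+p)/2\}$. Here $\beta-\gamma\ge1/D-3/(8h)\ge1/(2D)$. By Lemma A.2,
$$\mathbb E\min(Z_e,2T)^q\le4^q+8^pq\int_4^\infty u^{q-1-p}\,du.$$
Since $q<p$, the right side is a finite constant $C(p)$. Hence $c_q(B_h)\le2C(p)^{1/q}D$, and (R3) completes the proof. ∎

**For Theorem 4.2.** The first inequality follows by applying an $L_p$ embedding in each coordinate and then using (R2).

For the second, assume $D=\sup_Nc_1(\ell_p^N(X))<\infty$. Fix a finite set $X_0\subset X$ with at least two points. Let $r$ be its least positive distance and $t_0$ its diameter. Fix integers $T>t_0$ and $m\ge|X_0|(4DT/r)^p$. Let $Y=\ell_p^m(X_0)$.

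*Step 1: a weak-type embedding of $Y$.* We construct a random function $f:Y\to\mathbb R$ such that, for all $\xi,\xi'\in Y$ and $t=1,\dots,T$,
$$\mathbb E|f(\xi)-f(\xi')|\ge\frac{d_p(\xi,\xi')}{2D},\qquad\mathbb E\big(|f(\xi)-f(\xi')|-2t\big)_+\le2\,d_p(\xi,\xi')^p\,t^{1-p}.\tag{A.5}$$

Let $\mathcal L$ be the space of right-continuous step functions $[0,1)\to X$ with finitely many jumps, with the metric $d_{\mathcal L}(\zeta,\zeta')=(\int_0^1d(\zeta,\zeta')^p)^{1/p}$. Approximating the jump points by rationals shows that $c_1(\mathcal L)\le D$. By (R1) and rescaling, there is an $\ell_1$-metric $\rho$ on $\mathcal L$ with $\rho\ge d_{\mathcal L}/D$ and $\sup\rho/d_{\mathcal L}=1$.

Put $R=\operatorname{diam}Y$. Choose $K\ge\max\{2,T\}$ so large that
$$\varepsilon=2(1+R)/K\le\min\{r/(2D),\ r^pT^{-1-p}\},$$
and put $M=K^2$. Choose $\zeta,\zeta'\in\mathcal L$ with $\rho/d_{\mathcal L}>1-1/M$. Fix $z\in X_0$. By continuity, we can redefine both functions to equal $z$ on a short interval $[0,b)$ and keep this strict inequality.

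Interpolating their values along geodesics of $X$ gives a geodesic of $\mathcal L$ whose members all equal $z$ on $[0,b)$. By subdivision, we may assume that its length is $Ms$ with $ms^p\le b$. Let $\zeta_0,\dots,\zeta_M$ be equally spaced along it.

Map $(y,\xi)$ to the function that equals $\xi_j$ on $[(j-1)s^p,js^p)$ for $j\le m$ and equals $\zeta_y$ elsewhere. The images of $(y,\xi)$ and $(y',\xi')$ are at distance $s(|y-y'|^p+d_p(\xi,\xi')^p)^{1/p}$. Apply Lemma 3.1 to the pullback of $\rho/s$, with $a=1$ and $o=(z,\dots,z)$. By (A.4) and the choice of $K$, this gives (A.5).

*Step 2: single coordinates have heavy tails.* Choose $\xi\in Y$ and $j\in\{1,\dots,m\}$ uniformly, independently of each other and of $f$. For $x\in X_0$ set $\phi(x)=f(\xi^{j\to x})$, where $\xi^{j\to x}$ is $\xi$ with coordinate $j$ replaced by $x$.

Fix distinct $x,x'\in X_0$. Put $d_0=d(x,x')$ and $Z=|\phi(x)-\phi(x')|$. By (A.5),
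$$\mathbb E(Z-2t)_+\le2d_0^p\,t^{1-p}\qquad(t=1,\dots,T).\tag{A.6}$$

Let $\theta_t(v)=\sqrt{t^2+v^2}-t$. This function is even, convex and at most $|v|$. By (R4), the kernel $\theta_t(v-v')$ is negative definite. We claim that
$$\mathbb E\,\theta_t(Z)\ge\tfrac13\Big(\frac{d_0}{4D}\Big)^pt^{1-p}\qquad\text{for all real }t\in[t_0,T].\tag{A.7}$$

Put $k=(4Dt/d_0)^p$, so that $1\le k\le m/|X_0|$. Form a random set $S$ by including each index $i$ with $\xi_i\in\{x,x'\}$ independently with probability $k|X_0|/(2m)$. Then $|S|$ is binomial with mean $k$. Let $\xi^S$ be obtained from $\xi$ by exchanging $x$ and $x'$ on $S$.

Given $f$, $S$ and the coordinates outside $S$, the restriction $\xi|_S$ is uniform on $\{x,x'\}^S$. Enflo's inequality (R5) therefore gives
$$\mathbb E\,\theta_t\big(f(\xi)-f(\xi^S)\big)\le\sum_{i=1}^m\mathbb E\Big[\mathbf 1_{i\in S}\,\theta_t\big(f(\xi^{i\to x})-f(\xi^{i\to x'})\big)\Big]=k\,\mathbb E\,\theta_t(Z).\tag{A.8}$$
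The equality holds because the event $i\in S$ has probability $k/m$ and is independent of $f$ and of the other coordinates.

We have $\mathbb E|S|^2\le k+k^2\le2k^2$. Jensen's inequality for the size-biased law of $|S|$ gives
$$\mathbb E|S|^{1/p}\ge k\big(\mathbb E|S|^2/k\big)^{-1/p'}\ge k^{1/p}/2.$$
By (A.5), $\mathbb E|f(\xi)-f(\xi^S)|\ge d_0k^{1/p}/(4D)=t$. By convexity, the left side of (A.8) is at least $\theta_t(t)\ge t/3$. This proves (A.7).

*Step 3: averaging over scales.* Let $\Delta$ be the maximum of $|\phi(x_1)-\phi(x_2)|$ over all pairs in $X_0$, and let $\Omega=\{\Delta\le4T\}$. Applying (A.6) to every pair gives
$$\mathbb E[\Delta\mathbf 1_{\Omega^c}]\le2\,\mathbb E(\Delta-2T)_+\le C_0T^{1-p},\qquad C_0=4|X_0|^2t_0^p.$$

Since $1<p<2$ and $\theta_t(1)\le\min\{1,1/t\}$, the number $\kappa=\int_0^\infty\theta_t(1)t^{p-2}dt$ is finite. By scaling, $\int_0^\infty\theta_t(v)t^{p-2}dt=\kappa|v|^p$. Using $\theta_t(Z)\le\Delta$ and (A.7),
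$$\kappa\,\mathbb E[Z^p\mathbf 1_\Omega]\ge\int_{t_0}^T\big(\mathbb E\,\theta_t(Z)-C_0T^{1-p}\big)t^{p-2}dt\ge\frac13\Big(\frac{d_0}{4D}\Big)^p\log\frac T{t_0}-\frac{C_0}{p-1}.$$
In the other direction, (A.6) and Lemma A.2 give
$$\mathbb E[Z^p\mathbf 1_\Omega]\le\mathbb E\min(Z,4T)^p\le4^p+p\,8^pd_0^p\log T.$$

The map $x\mapsto\phi(x)\mathbf 1_\Omega$ into $L_p$ does not depend on the pair $x,x'$, and both bounds hold for every pair. Divide them by $\log T$ and let $T\to\infty$ with $X_0$ fixed. We obtain $c_p(X_0)\le32(3p\kappa)^{1/p}D$. ∎

**For Corollary 4.3.** The space $X=(\mathcal P(\mathbb G),\mathcal W_p)$ is geodesic by (R6). By Lemma 2.2, $(\mathcal P(\mathbb G^{(m)}),\mathcal W_p)$ contains a rescaled copy of $\ell_p^m(X)$. Apply Theorem 4.2. ∎

**For Proposition 4.4.** We construct a negative definite kernel $\psi$ on $\mathbb G$ such that $\psi^{1/p}$ is a metric and
$$d^p/16\le\psi\le(A+2)\,d^p,\tag{A.9}$$
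where $A$ depends only on $p$. Then $\tilde d(x,x')=(16\sum_i\psi(x_i,x_i'))^{1/p}$ is a metric by Minkowski's inequality, is negative definite by (R4), and satisfies the required bounds.

*The kernel.* We use a continuous version of the weighted path embedding of Guentner and Kaminker (2004). Put $\sigma=(p-1)/2\in(0,\frac12)$ and attach an infinite ray above the root. Let $\Phi_x(v)=d(v,x)^\sigma$ if $v$ is an ancestor of $x$, and $\Phi_x(v)=0$ otherwise.

Suppose $x,x'$ lie at distances $a,b$ from their lowest common ancestor. Integrating against length gives
$$\int(\Phi_x-\Phi_{x'})^2=\int_{\mathbb R}\big((a-s)_+^\sigma-(b-s)_+^\sigma\big)^2ds+I=c\,|a-b|^p+I,$$
where
$$I=I(a,b)=2\int_0^{\min(a,b)}(a-s)^\sigma(b-s)^\sigma ds.$$
The constant $c$ depends only on $p$ and is finite because $\sigma<\frac12$.

By uniform continuity, we can choose $A\ge\max\{c,16\}$ such that
$$(u^{p-1}+2/A)^{1/(p-1)}\le u+\sigma/8\qquad(0\le u\le1).\tag{A.10}$$
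Set $\psi(x,x')=\Psi(a,b)=A|a-b|^p+I(a,b)$. Since $a-b$ is the difference of the depths of $x$ and $x'$, the kernel $(A-c)|a-b|^p$ is negative definite by (R4). Hence $\psi$ is negative definite.

The function $\Psi$ is homogeneous of degree $p$, so normalize $\max(a,b)=1$ and put $u=|a-b|$. We always have $I\le2$. If $u\le\frac12$, then $I\ge2^{1-p}/p\ge\frac14$. If $u\ge\frac12$, then $Au^p\ge4$. So $\frac14\le\Psi\le A+2$. Since $1\le(a+b)^p\le4$, this gives (A.9).

*A derivative bound.* We show that, for $a>0$ and $a\ne b$,
$$|\partial_a\Psi|\le pA^{1/p}\Psi^{1/p'}.\tag{A.11}$$
Both sides are homogeneous of degree $p-1$, so keep the normalization. Put
$$J=\partial_aI=2\sigma\int_0^{\min(a,b)}(a-s)^{\sigma-1}(b-s)^\sigma ds\in[0,2].$$

If $a<b$, then $\partial_a\Psi=J-pAu^{p-1}$. The right side of (A.11) is at least $pAu^{p-1}$. It is also at least 2, because $A\ge16$ and $\Psi\ge\frac14$. So (A.11) holds.

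If $a>b$, then $a-s\ge u$ in the integral, so $uJ\le\sigma I$. Also $J\le8I$: this follows from the preceding inequality when $u\ge\frac12$, and from $I\ge\frac14$ otherwise. The mean value theorem and (A.10) now give
$$\Big(\frac{\partial_a\Psi}{pA}\Big)^{p'}=\Big(u^{p-1}+\frac J{pA}\Big)^{p'}\le u^p+\frac{J\,(u+\sigma/8)}{(p-1)A}\le u^p+\frac IA=\frac\Psi A.$$
This is (A.11).

*The triangle inequality.* By (A.11), continuity and symmetry, $Q=\Psi^{1/p}$ is $A^{1/p}$-Lipschitz in each variable. Moreover $Q(a,b)\ge A^{1/p}|a-b|$, and $Q(a+s,b+s)\ge Q(a,b)$ for $s\ge0$.

Take points $x,y,z$ of depths $h_x,h_y,h_z$, and write $m_{xy}$ for the depth of the lowest common ancestor of $x$ and $y$. In a tree, $m_{xz}\ge\min(m_{xy},m_{yz})$. Exchanging $x$ and $z$ if necessary, assume $m=m_{xy}\le m_{xz}$. Then
$$\begin{aligned}\psi(x,z)^{1/p}&\le Q(h_x-m,h_z-m)\\&\le Q(h_x-m,h_y-m)+A^{1/p}|h_y-h_z|\\&\le\psi(x,y)^{1/p}+\psi(y,z)^{1/p}.\end{aligned}$$
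So $\psi^{1/p}$ is a metric. ∎

## B BRIEF REVIEWS

**(R1) For cuts** (Deza and Laurent, 1997, Chapter 4). On a finite set, the $\ell_1$-metrics are exactly the nonnegative combinations of the pseudometrics $|u(x)-u(x')|$ with $u$ valued in $\{0,1\}$. In particular, they form a closed cone.

It follows that if $c_1(X)\le D<\infty$, there is an $\ell_1$-metric $\rho$ on all of $X$ with $d\le\rho\le Dd$. Indeed, in the compact space $\prod_{x,x'}[d(x,x'),Dd(x,x')]$, being an $\ell_1$-metric on a given finite subset defines a nonempty closed set. These sets have the finite intersection property.

**(R2) For $L_q$ spaces** (Bretagnolle et al., 1966). For $1\le q\le2$, $L_q$ embeds isometrically into $L_1$.

**(R3) For binary trees** (Bourgain, 1986; Matoušek, 1999). For $1<q\le2$ there is $b_q>0$ such that $c_q(B_h)\ge b_q\sqrt{\log h}$ for all $h\ge2$.

**(R4) For kernels** (Berg et al., 1984, Chapter 3). A symmetric kernel $\psi$ is negative definite if $\sum_{i,j}c_ic_j\psi(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. The property is preserved by sums, by adding constants, and, for $\psi\ge0$, by taking $\psi^\beta$ with $0<\beta\le1$. The negative definite kernels that vanish on the diagonal are exactly those of the form $\|F(x)-F(x')\|^2$ with $F$ valued in a Hilbert space.

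**(R5) For cubes** (Enflo, 1969). Let $F$ map $\{-1,1\}^n$ into a Hilbert space, let $\xi$ be uniform, and let $\xi^{(i)}$ be $\xi$ with coordinate $i$ flipped. Then
$$\mathbb E\|F(\xi)-F(-\xi)\|^2\le\sum_{i=1}^n\mathbb E\|F(\xi)-F(\xi^{(i)})\|^2.$$

**(R6) For Wasserstein geodesics** (Villani, 2009, Chapter 7). If $X$ is a compact geodesic space and $1<p<\infty$, then $(\mathcal P(X),\mathcal W_p)$ is geodesic.
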